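# Which Treatment Rules Stay Admissible under Partial Identification? Nearly Gaussian Signals and Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montiel Olea, Qiu, and Stoye show that every treatment rule is admissible when the signal is Gaussian and the sign of the treatment effect is unidentified on an open set of means. We determine how much of this survives two changes to the model. First, consider a scalar signal whose location leaves the sign ambiguous on a bounded interval, favors treatment above it, and favors the status quo below it. A rule is admissible under every noise density in some total variation neighborhood of the Gaussian if and only if it is nonrandomized, has finitely many cutoffs, and takes the favored action in both tails. We also find the minimal complete class for a family of noise laws that approximate the Gaussian. For noise with a finite mean and a nonnegative characteristic function, every rule that follows the signal outside the interval is admissible. Second, for Gaussian observations of any dimension, a bound $P(\tau\ge t)\le p_t$ on a possibly data-dependent sample size $\tau$ guarantees that every rule is admissible if and only if $\sum_t t^{-3/2}\sqrt{\log(1/p_t)}=\infty$.

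## 1 Introduction

A policy maker has estimated what a program did in one population and must decide whether to run it in another. Because the populations differ, some values of the estimand are compatible with both benefit and harm. Montiel Olea, Qiu, and Stoye (2025; henceforth MQS) prove that if these values fill an open set and the estimate is exactly Gaussian, then no decision rule is dominated, not even a coin flip. They extend this to boundedly complete models under a condition on null sets, and they give a counterexample with uniform noise. They also point out that their argument misses some nearly Gaussian distributions.

In practice, normality is an approximation, and the sample size need not be fixed in advance. This paper finds the exact limits of the MQS theorem in both directions.

**Main Results:** Theorems 1–3 concern a scalar signal $Y=\mu+\varepsilon$. The sign of the treatment effect is ambiguous for $|\mu|<k$. Treatment is optimal for $\mu\ge k$, and the status quo is optimal for $\mu\le-k$.

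*Stable Admissibility.* Call a rule stably admissible if it is admissible under every noise density close enough to the Gaussian in total variation. The stably admissible rules are exactly the nonrandomized rules with finitely many cutoffs that reject the policy for very low signals and adopt it for very high ones (Theorem 1). No moment or shape condition is placed on the noise. Among monotone rules, only the threshold rules familiar from point-identified problems remain.

*A Minimal Complete Class.* When the noise is a shifted difference of two gamma variables of integer shape $r$, we find all admissible rules (Theorem 2). They are unrestricted on a window of length $2k$. On each side of the window they are nonrandomized, with at most $r$ cutoffs. Such noise has full support and can be arbitrarily close to Gaussian.

*Noise with a Nonnegative Characteristic Function.* If the noise has a finite mean and a nonnegative characteristic function, then every rule that adopts for $Y>k$ and rejects for $Y<-k$ is admissible, whatever it does in between. Every rule that randomizes outside $[-k,k]$ is dominated under some nearly Gaussian noise of this kind (Theorem 3).

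*Optional Stopping.* Now let the observations be exactly Gaussian, of any dimension, and let the sample size be a stopping time with $P(\tau\ge t)\le p_t$. This bound guarantees the MQS conclusion if and only if $\sum_t t^{-3/2}\sqrt{\log(1/p_t)}$ diverges (Theorem 4). A tail of $\exp(-t/\log^2t)$ is thin enough. A tail of $\exp(-t/\log^{\kappa}t)$ with $\kappa>2$ is not.

**Applications:** In Stoye's (2012) model with a wide identified set, no monotone minimax regret (MMR) rule is stably admissible. Within the noise class of Theorem 3, however, admissibility separates the two best known MMR rules. It retains the piecewise linear rule of MQS and discards the probit rule of Stoye (2012) and Yata (2023). We also discuss balanced experiments, evidence aggregation, and sequential trials.

**Related literature.** Statistical treatment choice follows Manski (2004). Finite-sample results under partial identification include Stoye (2012), Ishihara and Kitagawa (2021), Yata (2023), and Aradillas Fernández et al. (2024). Qiu and Stoye (2026) discuss this literature's reliance on normality, and Montiel Olea, Qiu, and Stoye (2026) study a Gaussian limit experiment. The closest results to ours are Theorems 1 and 5 of MQS. Under point identification, complete classes of rules with boundedly many cutoffs go back to Karlin and Rubin (1956) and Karlin (1957).

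Our proofs use several classical ideas. Theorem 1 uses Laguerre's rule of signs and a majorant in the style of Rubio de Francia (1984). Theorem 2 uses principal representations of moment sequences (Karlin and Studden, 1966) and the sign argument of Karlin and Novikoff (1963). The cutoff argument for Theorem 3 is in the tradition of Blyth (1951), Brown (1971), and Eaton (1992). Theorem 4 is a quasi-analyticity result of the kind studied by Beurling (1989). Its proof combines an iteration in the spirit of Bang (1953) with Ingham's (1934) construction of smooth bumps.

Section 2 sets out the framework and Section 3 states the results. Section 4 gives further applications, and Section 5 concludes. Proofs are in Appendix A.

## 2 Notation and Framework

An action $a\in[0,1]$ is a probability of adopting the new policy. In state $\theta\in\Theta$ it yields welfare $W(0,\theta)+aU(\theta)$, where $U$ is the *welfare contrast*. The distribution of the data depends on $\theta$ only through $\mu=m(\theta)$, which ranges over $M=m(\Theta)\subseteq\mathbb R^n$. Let $\underline I(\mu)$ and $\overline I(\mu)$ be the infimum and supremum of the identified set $I(\mu)=\{U(\theta):m(\theta)=\mu\}$.

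**Definition 1.** A problem has *nontrivial partial identification* if $\underline I<0<\overline I$ on a nonempty open set $\mathcal S\subseteq M$. It *identifies the sign somewhere* if there is an open ball $O\subseteq M$ such that $U$ is positive throughout $m^{-1}(O)$ or negative throughout $m^{-1}(O)$.

Until Section 3.4, the policy maker observes

$$Y=\mu+\varepsilon,$$

where $\varepsilon$ has a known Lebesgue density $f$. The benchmark is the nondegenerate $N(0,\Sigma)$ density $\varphi$. When $n=1$ we write $\Sigma=\sigma^2$. A *rule* is a measurable map $d$ from the data to $[0,1]$. Rules that agree almost everywhere are identified.

To compare a rule $d'$ with a rule $d$, we always write

$$h=d'-d,\qquad g(\mu)=\mathbb E_\mu[h].$$

The rule $d'$ *dominates* $d$ if $U(\theta)g(m(\theta))\ge0$ for all $\theta$, strictly for some $\theta$. A rule is *admissible* if no rule dominates it. Theorem 1 of MQS says that every rule is admissible when $f=\varphi$ and partial identification is nontrivial.

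Our scalar results use the following sign pattern.

**Assumption 1.** $M=\mathbb R$, and there is $k\in(0,\infty)$ such that $\overline I(\mu)>0$ exactly when $\mu>-k$, and $\underline I(\mu)<0$ exactly when $\mu<k$.

Since $\varepsilon$ has a density, $g$ is continuous. Under Assumption 1, therefore, $d'$ dominates $d$ if and only if $g\not\equiv0$ and

$$g\le0\ \text{ on }(-\infty,-k),\qquad g=0\ \text{ on }[-k,k],\qquad g\ge0\ \text{ on }(k,\infty).\tag{2.1}$$

A rule *has $s$ cutoffs* on an open interval if it agrees there with a $\{0,1\}$-valued step function that has exactly $s$ jumps. In particular, it does not randomize on that interval.

**Running Example:** In Stoye's (2012) model of limited external validity, $\mu$ is the effect in the study population and $I(\mu)=[\mu-k,\mu+k]$. Assumption 1 holds. If $f=\varphi$ and $k>\sigma\sqrt{\pi/2}$, then the rules

$$d_{\rm RT}(y)=\Phi\Big(y\big/\sqrt{2k^2/\pi-\sigma^2}\Big),\qquad d_{\rm linear}(y)=\min\Big\{1,\max\Big\{0,\frac{y+\rho^*}{2\rho^*}\Big\}\Big\}$$

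are both MMR optimal, for a certain $\rho^*\in(0,k)$, and no threshold rule is (Stoye, 2012; MQS, Theorem 3). □

## 3 Main Results

### 3.1 Only Rules with Finitely Many Cutoffs Are Stably Admissible

**Definition 2.** A rule is *stably admissible* if there is $\delta>0$ such that it is admissible under every density $f$ with $\|f-\varphi\|_1\le\delta$.

The radius $\delta$ may depend on the rule. Each $f$ defines its own decision problem, so a dominating rule may depend on $f$.

**Theorem 1.** *Under Assumption 1, a rule is stably admissible if and only if it has finitely many cutoffs on $\mathbb R$, equals $0$ near $-\infty$, and equals $1$ near $+\infty$. Every other rule is dominated under log-concave densities with mean zero and variance $\sigma^2$ that are arbitrarily close to $\varphi$.*

*Proof.* See Appendix A.1. □

For sufficiency, we construct for each nearby $f$ a weighting of states against which the rule is the unique best response. Where the sign is ambiguous, the weights can have either sign. This freedom lets us place finitely many cutoffs exactly. The tails of the weighting are adapted to $f$, so that no moment condition is needed. Necessity rests on Theorem 2 below.

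**Running Example—Continued:** A nondecreasing rule is stably admissible exactly when it is $\mathbf 1\{y>t\}$ for some $t\in\mathbb R$. Hence, when $k>\sigma\sqrt{\pi/2}$, no nondecreasing rule is both stably admissible and MMR optimal in the Gaussian model. □

*Remark 1.* Like the MQS theorem, Theorem 1 concerns exact dominance. It does not say that the gains are large. If $f_j\to\varphi$ and $d_j$ dominates $d$ under $f_j$, then every weak-\* limit of $d_j-d$ has Gaussian expectation zero on $[-k,k]$, hence everywhere. So the gain at each fixed state tends to zero.

Randomization is also unstable with vector signals.

**Proposition 1.** *Let $n\ge1$ and suppose the problem identifies the sign somewhere. A rule that is bounded away from $0$ and $1$ on some open ball is not stably admissible.*

*Proof.* See Appendix A.2. □

### 3.2 A Minimal Complete Class Close to the Gaussian

Fix an integer $r\ge1$, scales $\alpha,\beta>0$, and a shift $c\in\mathbb R$. Let

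$$\varepsilon=c+\alpha\Gamma_1-\beta\Gamma_2,\tag{3.1}$$

where $\Gamma_1$ and $\Gamma_2$ are independent and each is a sum of $r$ independent standard exponential variables. For every fixed $c$, these laws come arbitrarily close to $\varphi$ (Lemma A.1).

Let $\mathcal C$ be the class of rules with the following two properties.

* **(a)** On $(c+k,\infty)$, the rule has fewer than $r$ cutoffs, or it has exactly $r$ and equals $1$ after the last.
* **(b)** On $(-\infty,c-k)$, the rule has fewer than $r$ cutoffs, or it has exactly $r$ and equals $0$ before the first.

Nothing is required on the window $[c-k,c+k]$.

**Theorem 2.** *Under Assumption 1 and noise (3.1), the admissible rules are exactly those in $\mathcal C$. Every other rule is dominated by a member of $\mathcal C$ that agrees with it on $[c-k,c+k]$.*

*Proof.* See Appendix A.3. □

In the Gaussian model, matching a rule's adoption probability on $[-k,k]$ determines the rule everywhere. Under (3.1), it determines the rule on the window and fixes $r$ moments on each side. The best rule with those moments is a step function.

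**Running Example—Continued:** Take Laplace noise, so that $r=1$, $c=0$, and $\alpha=\beta$. The coin flip is dominated by the rule with $d(-y)=1-d(y)$ that equals $1/2$ on $[-k,k]$, equals $0$ on $(k,k+\alpha\log2)$, and equals $1$ thereafter. Unlike in the uniform example of MQS, no observation reveals the sign with certainty. □

### 3.3 A Nonnegative Characteristic Function Protects Some Randomization

Skewed noise can move the window of Theorem 2 anywhere on the line. This is why no randomized rule is stably admissible. Let $\mathcal N$ be the class of densities on $\mathbb R$ with a finite mean and a real, nonnegative characteristic function. It contains the centered Gaussian, Laplace, and logistic densities, and Student densities with more than one degree of freedom. Within $\mathcal N$, randomization on $[-k,k]$ is safe.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) A rule that equals $0$ on $(-\infty,-k)$ and $1$ on $(k,\infty)$ is admissible under every $f\in\mathcal N$.*

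*(ii) A rule that randomizes on a subset of $\{|y|>k\}$ of positive measure is dominated under densities in $\mathcal N$ arbitrarily close to $\varphi$.*

*In particular, a nondecreasing rule with $d(-y)=1-d(y)$ is admissible under all $f\in\mathcal N$ near $\varphi$ if and only if it equals $1$ on $(k,\infty)$.*

*Proof.* See Appendix A.4. □

**Running Example—Continued:** The condition in (i) says that the rule follows the estimated identified set $[Y-k,Y+k]$ whenever that set excludes zero. MQS (Section 3.4) suggest this restriction as an aid to interpretation. Theorem 3 derives it from admissibility, for symmetric monotone rules. Since $\rho^*<k$, the rule $d_{\rm linear}$ is admissible throughout $\mathcal N$. Every mixture of $d_{\rm linear}$ and $d_{\rm RT}$ with positive weight on $d_{\rm RT}$ falls under (ii). □

### 3.4 Optional Stopping Has a Sharp Threshold

Let $X_1,X_2,\dots$ be independent $N(\mu,\Sigma)$ vectors in $\mathbb R^n$. A *design* is a stopping time $\tau\ge1$, which may use independent auxiliary randomization. Rules are now functions of $(\tau,X_1,\dots,X_\tau)$. Fix a sequence $1=p_1\ge p_2\ge\cdots$ tending to zero. A design *obeys $p$* if $P_\mu(\tau\ge t)\le p_t$ for all $t$ and all $\mu\in\mathbb R^n$. With $\log(1/0)=\infty$, consider the condition

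$$\sum_{t=1}^\infty\frac{\sqrt{\log(1/p_t)}}{t^{3/2}}=\infty.\tag{3.2}$$

**Theorem 4.** *Consider a problem with nontrivial partial identification.*

*(i) If (3.2) holds, then every rule is admissible under every design that obeys $p$.*

*(ii) Suppose (3.2) fails and the problem identifies the sign somewhere. Let $\tau$ be independent of the observations, with $P(\tau\ge t)=p_t$. Then every rule that is bounded away from $0$ and $1$ is dominated.*

*Proof.* See Appendix A.5. □

Under (3.2), a difference $g$ of adoption probabilities that vanishes on an open set vanishes everywhere. When (3.2) fails, $g$ can be a nonnegative bump supported in any prescribed ball.

*Remark 2.* In (ii), every rule is admissible conditionally on each value of the ancillary statistic $\tau$, yet the coin flip is inadmissible. Brown (1990) exhibits a paradox of this kind in estimation.

*Remark 3.* MQS leave open whether bounded completeness is necessary for their theorem. It is not. Part (i) covers a bounded, nonconstant $\tau$ drawn independently of the observations, and then the minimal sufficient statistic $(\tau,\bar X_\tau)$ is not boundedly complete. In their example of Gaussian plus independent uniform noise $V$, every rule is also admissible. Indeed, $z\mapsto\mathbb E[d(z+V)]$ is a rule for the Gaussian signal with the same welfare as $d$, so their own theorem applies.

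## 4 Further Applications

### 4.1 Balanced Experiments

Consider an experiment with two independent arms of equal size. Control outcomes are i.i.d. with a density and a finite mean. Treated outcomes have the same law shifted by $\mu$. The error of the difference in means is then a difference of two i.i.d. variables. Its characteristic function is a squared modulus, so its density lies in $\mathcal N$, however skewed the outcomes are.

In the running example, $d_{\rm linear}$ is therefore admissible among rules based on the difference in means, at every sample size and for every such outcome distribution. By contrast, exponential outcomes with $r$ subjects per arm give (3.1) with $c=0$. In that case $d_{\rm RT}$ is dominated at every sample size.

### 4.2 Evidence Aggregation

In the model of Ishihara and Kitagawa (2021) studied by MQS, $\mu$ collects the effects at $n$ sites with distinct covariates. Effects are Lipschitz in the covariates. If all of them are close to a large common value, the effect at the target site is positive, so the problem identifies the sign somewhere. The randomized MMR rules in Proposition 1(iii) of MQS are continuous and equal $1/2$ at the origin. By our Proposition 1, none of them is stably admissible.

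### 4.3 Sequential Trials

Let $n=1$ and stop when $X_1+\dots+X_t$ first leaves $(-b,b)$, as in Wald's (1945) sequential test. The event $\tau\ge t$ requires $|X_i|<2b$ for all $i<t$. The design therefore obeys $p_t=[2\Phi(2b/\sigma)-1]^{t-1}$, which satisfies (3.2). Under nontrivial partial identification, every terminal decision rule is admissible for this design.

## 5 Conclusion

In the scalar problem, the admissibility of every randomized rule is lost under some arbitrarily small change in the noise. The rules that survive all such changes are the step functions described in Theorem 1. Restricting the noise to $\mathcal N$ restores admissibility for rules that randomize only where the estimated sign is ambiguous and follow it elsewhere. With Gaussian observations, the MQS theorem extends to optional stopping exactly as far as condition (3.2) allows. For vector signals we give only a necessary condition for stable admissibility, and a characterization remains open.

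## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Lemma A.1.** *For each $c\in\mathbb R$, there are laws (3.1) with shift $c$, mean zero, and variance $\sigma^2$ whose densities converge to $\varphi$ in $L^1$. They are log-concave, and for $c=0$ they belong to $\mathcal N$.*

*Proof.* For large $r$, put $s_r=\sqrt{\sigma^2/(2r)-c^2/(4r^2)}$, $\alpha=s_r-c/(2r)$, and $\beta=s_r+c/(2r)$. Then $\varepsilon=\alpha(\Gamma_1-r)-\beta(\Gamma_2-r)$ has the required moments. It converges in law to $N(0,\sigma^2)$ by the central limit theorem.

For large $r$, the modulus of its characteristic function is at most

$$(1+\min(\alpha,\beta)^2\xi^2)^{-r}\le(1+\sigma^2\xi^2/4)^{-1}.$$

Fourier inversion and dominated convergence give pointwise convergence of the densities. Scheffé's lemma then gives convergence in $L^1$. Convolution preserves log-concavity. For $c=0$, the characteristic function is $(1+\alpha^2\xi^2)^{-r}>0$. □

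#### A.1.1 Necessity

Suppose $d$ is admissible under all log-concave densities near $\varphi$ with mean zero and variance $\sigma^2$. We use Theorem 2, whose proof is independent of this section. With Lemma A.1 for $c=0$, it shows that $d$ has finitely many cutoffs on $(k,\infty)$. For $c=3k$, it shows the same on $(-\infty,2k)$. So $d$ has finitely many cutoffs on $\mathbb R$.

For the tails we use bounded noise, as in the counterexample of MQS. Truncate $\varphi$ symmetrically far out and rescale it to variance $\sigma^2$. The resulting density is log-concave, close to $\varphi$, and supported in some $[-b,b]$. If $d=0$ on $(t,\infty)$, then $h=\mathbf 1\{y>\max(t,k+b)\}$ makes $d+h$ a rule and satisfies (2.1) with $g\not\equiv0$. Hence $d=1$ near $+\infty$. Symmetrically, $d=0$ near $-\infty$.

#### A.1.2 Sufficiency

Let $t_1<\dots<t_s$ be the cutoffs. Then $s$ is odd and $d=\mathbf 1\{q>0\}$, where $q(y)=\prod_i(y-t_i)$. Let $\|f-\varphi\|_1\le\delta\le1$. All constants below, including those implicit in $O(\cdot)$, are independent of $f$ and $\delta$.

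**Step 1** (A certificate of admissibility). It suffices to find $\lambda\in L^1(\mathbb R)$ such that

$$\mu\lambda(\mu)\ge0\ \text{ for }|\mu|\ge k,\qquad q\cdot(f*\lambda)>0\ \text{ off the cutoffs}.\tag{A.1}$$

Indeed, if $d'$ satisfies (2.1), then Fubini's theorem gives $0\le\int g\lambda=\int h\,(f*\lambda)$. But $hq\le0$, because $0\le d'\le1$. Hence $h=0$ almost everywhere.

**Step 2** (Placing the cutoffs under Gaussian noise). Fix a nonzero $C^1$ function $\zeta\ge0$ with compact support in $(-k,k)$. We claim that if $P\ne0$ is a polynomial with $j$ sign changes, then $\varphi*(P\zeta)$ has at most $j$ real zeros, counted with multiplicity.

Up to a positive factor and a rescaling of the argument, this function is

$$F(y)=\int e^{y\mu}P(\mu)\zeta(\mu)e^{-\mu^2/(2\sigma^2)}\,d\mu.$$

If $j=0$, it has no zeros. If $P$ changes sign at $\mu_0$, then $e^{y\mu_0}(e^{-y\mu_0}F)'$ has the same form with $(\mu-\mu_0)P$ in place of $P$. That polynomial has $j-1$ sign changes, so the claim follows by induction and Rolle's theorem.

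Consequently, the linear map $P\mapsto\big((\varphi*(P\zeta))(t_i)\big)_{i\le s}$ is a bijection from the polynomials of degree less than $s$ onto $\mathbb R^s$. On polynomials of degree at most $s$, it has a nonzero kernel. We obtain $C^1$ functions $\lambda_0,\dots,\lambda_s$, supported in $(-k,k)$, with two properties:

* $(\varphi*\lambda_i)(t_j)=\mathbf 1\{i=j\}$ for $1\le i,j\le s$.
* $\varphi*\lambda_0$ has simple zeros at the cutoffs and no other zeros.

Choose the sign of $\lambda_0$ so that the continuous function $(\varphi*\lambda_0)/q$ is positive on $\mathbb R$.

**Step 3** (A weight adapted to $f$). Let $\rho=|f-\varphi|/\delta$, so that $\int\rho\le1$. Let $w_0=1/\cosh$, and define

$$\tilde w=\sum_{j\ge0}2^{-j}\rho^{*j}*w_0,\qquad w=\tilde w/\tilde w(0).$$

Then $w$ is positive, bounded, integrable, and $C^1$. It satisfies $w(0)=1$, $|w'|\le w$, and $\rho*w\le2w$. In particular,

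$$e^{-|x-y|}\le w(x)/w(y)\le e^{|x-y|}.\tag{A.2}$$

For $u\in C^1$, put $\|u\|_w=\sup(|u|+|u'|)/w$. By (A.2) and $\rho*w\le2w$,

$$\|\varphi*u\|_w\le C\|u\|_w,\qquad\|(f-\varphi)*u\|_w\le2\delta\|u\|_w,\qquad\|\lambda_i\|_w\le C.\tag{A.3}$$

**Step 4** (Securing the tails). Fix a $C^1$ function $\chi$ with $|\chi|\le1$ and $\chi(\mu)=\operatorname{sign}\mu$ for $|\mu|\ge k$. Set

$$v=\chi w-\sum_{i=1}^s\big(\varphi*(\chi w)\big)(t_i)\,\lambda_i.$$

The coefficients in this sum are $O(1)$. So $\|v\|_w=O(1)$, and $\varphi*v$ vanishes at the cutoffs. If $Z$ has density $\varphi$, then (A.2) gives

$$\frac{(\varphi*(\chi w))(y)}{w(y)}\ge\mathbb E\big[e^{-|Z|}\mathbf 1\{y-Z\ge k\}\big]-\mathbb E\big[e^{|Z|}\mathbf 1\{y-Z<k\}\big].$$

The right side tends to $\mathbb E e^{-|Z|}>0$ as $y\to\infty$, and a symmetric bound holds as $y\to-\infty$. Moreover,

$$|\varphi*\lambda_i|(y)/w(y)\le e^{|y|}|\varphi*\lambda_i|(y)\to0\quad\text{as }|y|\to\infty.$$

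Hence there are constants $R>\max_i|t_i|$ and $\gamma>0$ with $\operatorname{sign}(y)(\varphi*v)(y)\ge\gamma w(y)$ for $|y|\ge R$.

On $[-R,R]$, we have $w\le e^R$, and $|q|$ is at least a constant times the distance to the nearest cutoff. By the mean value theorem, every $F\in C^1$ that vanishes at the cutoffs therefore satisfies

$$|F|\le C\|F\|_w\,|q|\quad\text{on }[-R,R].\tag{A.4}$$

Let $2\gamma'>0$ be the minimum of $(\varphi*\lambda_0)/q$ on $[-R,R]$. For a small enough constant $\eta>0$, the function $u=\lambda_0+\eta v$ then satisfies

$$\frac{\varphi*u}{q}\ge\gamma'\ \text{ on }[-R,R],\qquad\operatorname{sign}(y)(\varphi*u)(y)\ge\eta\gamma w(y)\ \text{ for }|y|\ge R.\tag{A.5}$$

The second inequality uses that $\varphi*\lambda_0$ has the sign of $y$ for $|y|\ge R$, since $s$ is odd.

**Step 5** (Passing from $\varphi$ to $f$). By (A.3), the matrix $\big((f*\lambda_i)(t_j)\big)_{1\le i,j\le s}$ is within $O(\delta)$ of the identity, and $(f*u)(t_j)=O(\delta)$. For small $\delta$, we can thus choose $c_i=O(\delta)$ so that

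$$\lambda=u+\sum_{i=1}^sc_i\lambda_i$$

satisfies $(f*\lambda)(t_j)=0$ for all $j$. The function $F=f*\lambda-\varphi*u$ vanishes at the cutoffs, and $\|F\|_w=O(\delta)$ by (A.3). By (A.4) and (A.5), the second condition in (A.1) holds once $\delta$ is below a positive constant. The first condition holds because $\lambda(\mu)=\eta\operatorname{sign}(\mu)w(\mu)$ for $|\mu|\ge k$. □

### A.2 Proof of Proposition 1

After a linear change of coordinates, $\Sigma$ is the identity. Let $\mu_0$ be the center of a ball on which the sign is identified. Let $y_0$ be the center of a ball on which $d$ is bounded away from $0$ and $1$. Put $c=y_0-\mu_0$.

Give $\varepsilon$ independent coordinates of the form (3.1), with shifts $c_i$ and scales $\alpha_i,\beta_i$. By Lemma A.1, its density can be taken arbitrarily close to $\varphi$. Let $\psi\ge0$ be smooth, positive at $\mu_0$, and supported in a small ball around $\mu_0$. Define

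$$h(y)=\Big[\prod_{i=1}^n(1-\alpha_i\partial_i)^r(1+\beta_i\partial_i)^r\psi\Big](y-c).$$

If $E$ is standard exponential and $u$ is smooth with compact support, then $\mathbb E[(u-bu')(x+bE)]=u(x)$ for every real $b$, by integration by parts. Applying this repeatedly gives $\mathbb E_\mu h=\psi(\mu)$. The function $h$ is bounded and supported near $y_0$. So both $d+\eta h$ and $d-\eta h$ are rules for small $\eta>0$, and one of them dominates $d$. □

### A.3 Proof of Theorem 2

Replacing $Y$ by $Y-c$, assume $c=0$. Let $E$ be standard exponential and let $D$ denote differentiation. For bounded $u$, define

$$Au(x)=\mathbb E\,u(x+\alpha E),\qquad Bu(x)=\mathbb E\,u(x-\beta E).$$

In the sense of distributions, $(1-\alpha D)Au=u$ and $(1+\beta D)Bu=u$. Thus $g=B^rA^rh$ solves

$$Lg=h,\qquad L=(1-\alpha D)^r(1+\beta D)^r.$$

It is the only bounded solution, because the kernel of $L$ is spanned by $x^je^{x/\alpha}$ and $x^je^{-x/\beta}$ for $0\le j<r$.

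We treat the right half-line. The left half-line follows by replacing $d(y)$ with $1-d(-y)$ and exchanging $\alpha$ and $\beta$.

**Step 1** (Moment conditions). Let $h_+$ be bounded and vanish on $(-\infty,k)$. Put $g_+=B^rA^rh_+$ and $\nu_j=\int y^je^{-y/\alpha}h_+(y)\,dy$. We have

$$e^{-x/\alpha}A^rh_+(x)=\frac1{\alpha^r(r-1)!}\int_x^\infty(y-x)^{r-1}e^{-y/\alpha}h_+(y)\,dy.\tag{A.6}$$

The value $Bu(x)$ depends only on $u$ to the left of $x$, and $A^rh_+=(1+\beta D)^rg_+$. So $g_+$ vanishes on $(-\infty,k)$ if and only if $A^rh_+$ does. For $x<k$, the right side of (A.6) is a polynomial in $x$. Therefore

$$g_+=0\text{ on }(-\infty,k)\iff\nu_0=\dots=\nu_{r-1}=0.\tag{A.7}$$

When (A.7) holds, integrating (A.6) over $x>k$ gives $\nu_r/(\alpha^rr!)$. Each application of $B$ multiplies the integral against $e^{-x/\alpha}$ by $(1+\beta/\alpha)^{-1}$. Hence

$$\int e^{-x/\alpha}g_+(x)\,dx=\frac{\nu_r}{(\alpha+\beta)^r\,r!}.\tag{A.8}$$

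**Step 2** (Members of $\mathcal C$ are admissible). Property (a) holds if and only if $d=\mathbf 1\{q>0\}$ on $(k,\infty)$ for a nonzero polynomial $q(y)=\sum_{j\le r}q_jy^j$ with $q_r\ge0$. Given (a), one can take $q=\pm\prod_i(y-t_i)$, with the product over the cutoffs.

Let $d\in\mathcal C$ and let $d'$ satisfy (2.1). Then $h=Lg=0$ on $(-k,k)$. Put $g_+=g\mathbf 1_{(k,\infty)}$ and $h_+=h\mathbf 1_{(k,\infty)}$. We have $g_+=g$ on $(-k,\infty)$ and $g_+=0$ on $(-\infty,k)$. These open sets cover $\mathbb R$, so $Lg_+=h_+$. By uniqueness, $g_+=B^rA^rh_+$.

Since $g_+\ge0$, (A.7) and (A.8) give

$$\int q(y)h_+(y)e^{-y/\alpha}dy=q_r\nu_r\ge0.$$

But $qh_+\le0$, so $h_+=0$ almost everywhere. The same holds on the left, and $d'=d$.

**Step 3** (Constructing the improvement). Let $d$ be any rule. Let $\mathcal K\subset\mathbb R^{r+1}$ consist of the vectors

$$\Big(\int_k^\infty y^je^{-y/\alpha}\tilde d(y)\,dy\Big)_{j=0}^r$$

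as $\tilde d$ ranges over all rules. This set is convex, and it is compact by weak-\* compactness of the set of rules. Among rules whose coordinates $0,\dots,r-1$ agree with those of $d$, choose $d^*$ to maximize coordinate $r$. Let $z$ be its moment vector.

The ray $\{z+t(0,\dots,0,1):t>0\}$ misses $\mathcal K$. Separating these two convex sets gives a nonzero vector $(q_0,\dots,q_r)$, with $q_r\ge0$, whose inner product with points of $\mathcal K$ is maximal at $z$. Thus $d^*=\mathbf 1\{q>0\}$ on $(k,\infty)$, and $d^*$ has property (a).

Put $h_+=(d^*-d)\mathbf 1_{(k,\infty)}$. It satisfies (A.7). Replace $q$ by the product $\pm\prod_i(y-t_i)$ that represents $d^*$, so that $qh_+\ge0$.

**Step 4** (The improvement has the right sign). If $d^*$ has fewer than $r$ cutoffs, then $\int qh_+e^{-y/\alpha}dy=0$, and so $h_+=0$. Otherwise $q=\prod_{i=1}^r(y-t_i)$. For a continuous $\zeta\ge0$ with compact support, let

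$$\psi(y)=\int_{-\infty}^y(y-x)^{r-1}\zeta(x)\,dx.$$

Then $\psi^{(r)}=(r-1)!\,\zeta\ge0$. Let $P$ be the polynomial of degree less than $r$ that interpolates $\psi$ at the cutoffs. The interpolation remainder formula gives $\psi(y)-P(y)=\psi^{(r)}(\xi_y)q(y)/r!$ for some $\xi_y$. Hence

$$\int\psi h_+e^{-y/\alpha}dy=\int(\psi-P)h_+e^{-y/\alpha}dy\ge0.$$

By (A.6) and Fubini's theorem, $\int\zeta(x)e^{-x/\alpha}A^rh_+(x)\,dx\ge0$. Since $\zeta$ is arbitrary, $A^rh_+\ge0$. So $g_+\ge0$, and $g_+$ vanishes on $(-\infty,k]$.

Make the analogous replacement on the left, and keep $d$ on $[-k,k]$. The resulting rule lies in $\mathcal C$ and satisfies (2.1). If $d\notin\mathcal C$, then $h\ne0$, and $g\not\equiv0$ because $Lg=h$. □

### A.4 Proof of Theorem 3

Part (ii) follows from Theorem 2 and Lemma A.1 with $c=0$. The last assertion follows from (i) and (ii), since the rules in question are at least $1/2$ on $(0,\infty)$.

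For (i), note that $f$ is symmetric, so $g=f*h$. Suppose $d'$ satisfies (2.1). Since $h\le0$ on $(k,\infty)$ and $h\ge0$ on $(-\infty,-k)$, we have $gh\le0$ almost everywhere.

Let $\chi_R(x)=\max\{0,1-|x|/R\}$ and $h_R=\chi_Rh$. The characteristic function of $f$ takes values in $[0,1]$. Plancherel's theorem and the symmetry of $f$ therefore give

$$\begin{aligned}\|f*h_R\|_2^2&\le\int h_R\,(f*h_R)\\&=\int\chi_R^2\,hg-\frac12\iint\big(\chi_R(x)-\chi_R(y)\big)^2h(x)h(y)f(x-y)\,dx\,dy\\&\le\frac12\,\mathbb E\int\big(\chi_R(x+\varepsilon)-\chi_R(x)\big)^2dx.\end{aligned}$$

The function $\chi_R(\cdot+\varepsilon)-\chi_R$ has supremum norm at most $\min(1,|\varepsilon|/R)$ and $L^1$ norm at most $2|\varepsilon|$. The last line is thus at most $\mathbb E[|\varepsilon|\min(1,|\varepsilon|/R)]$, which tends to zero as $R\to\infty$. Since $f*h_R\to g$ pointwise, Fatou's lemma gives $g=0$ almost everywhere. By continuity, $g\equiv0$. □

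### A.5 Proof of Theorem 4

Put $T_\ell=\log(1/p_{2^\ell})$. This sequence is nondecreasing and tends to infinity. Summing over dyadic blocks shows that (3.2) is equivalent to

$$\sum_{\ell\ge0}\sqrt{T_\ell/2^\ell}=\infty.\tag{A.9}$$

#### A.5.1 Proof of Part (i)

Suppose $d'$ dominates $d$. Then $g=0$ on $\mathcal S$, and $g(\mu_1)\ne0$ for some $\mu_1$. Choose $u$ pointing from $\mu_1$ to a point of $\mathcal S$, with $u^\top\Sigma^{-1}u=1$. The function $G(x)=g(\mu_1+xu)$ satisfies $|G|\le1$ and $G(0)\ne0$. It vanishes on an interval of some length $\eta>0$ in $(0,\infty)$.

**Step 1** (High-order differences are small). For $y>0$, let $K_yG(x)=G(x+y)$ and $\Delta_y=\mathrm{Id}-K_y$. Let $G_t(x)=\mathbb E_{\mu_1+xu}[h\mathbf 1\{\tau<t\}]$, so that $|G-G_t|\le p_t$.

The variable $h\mathbf 1\{\tau<t\}$ depends only on $X_1,\dots,X_t$ and the auxiliary randomization. For these observations, the likelihood ratio of $x+z$ to $x$ is $\exp(z\sqrt tZ-z^2t/2)$, where $Z$ is standard normal under $x$. Its $N$th derivative at $z=0$ is $t^{N/2}H_N(Z)$, where the Hermite polynomial $H_N$ satisfies $\mathbb EH_N(Z)^2=N!$. Hence $|G_t^{(N)}|\le(tN)^{N/2}$, and

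$$\|\Delta_y^NG\|_\infty\le(y^2tN)^{N/2}+2^Np_t.\tag{A.10}$$

Replace $T_\ell$ by $\min(T_\ell,\eta^22^\ell)$. The new sequence still tends to infinity, satisfies (A.9), and has $p_{2^\ell}\le e^{-T_\ell}$. For $N\in\{1,2,4,\dots\}$, let $\ell(N)$ be the least $\ell$ with $T_\ell\ge7N$. Put

$$t_N=2^{\ell(N)},\qquad y_N=\frac1{400\sqrt{t_NN}}.$$

Since $2e^{-7}<1/400$ and $N\le\eta^2t_N$, (A.10) gives

$$\|\Delta_{y_N}^NG\|_\infty\le200^{-N},\qquad2Ny_N<\eta.\tag{A.11}$$

Each large $\ell$ has $7N\le T_\ell<14N$ for exactly one such $N$, and then $\ell\ge\ell(N)$. The terms of (A.9) belonging to $N$ therefore sum to at most

$$\sqrt{14N}\sum_{\ell\ge\ell(N)}2^{-\ell/2}\le C\,Ny_N$$

for an absolute constant $C$. Hence $\sum_NNy_N=\infty$.

**Step 2** (Nonzero values propagate). We claim that if $|G(x)|\ge20^{-N}$, then $|G(x+jy_N)|\ge20^{-2N}$ for some integer $j$ with $N<j\le2N$. With $y=y_N$, expand

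$$G(x)=(K_y+\Delta_y)^{2N}G(x)=\sum_{i=0}^{2N}\binom{2N}iK_y^{2N-i}\Delta_y^iG(x).$$

For $i\ge N$, (A.11) gives $\|\Delta_y^iG\|_\infty\le2^{i-N}200^{-N}$. Since $\sum_i\binom{2N}i2^i=9^N$, these terms contribute at most $(9/400)^N$ in absolute value.

The terms with $i<N$ form a combination of the values $G(x+jy)$ with $N<j\le2N$. The absolute coefficients sum to at most $9^N$. If the claim failed, we would have $|G(x)|\le2(9/400)^N<20^{-N}$, a contradiction.

**Step 3** (Iteration). Choose a power of two $N_0$ with $|G(0)|\ge20^{-N_0}$. Starting at $0$, apply Step 2 with $N=N_0,2N_0,4N_0,\dots$. This produces an increasing sequence of points at which $G\ne0$. The increments are smaller than $\eta$ by (A.11), and their sum diverges by Step 1. So the sequence enters the interval on which $G$ vanishes, a contradiction.

#### A.5.2 Proof of Part (ii)

**Step 1** (A lower bound on the characteristic function). Let $2b$ be the largest eigenvalue of $\Sigma$. The error $\bar X_\tau-\mu$ of the sample mean has characteristic function

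$$\phi(\xi)=\mathbb E\exp\Big(-\frac{\xi^\top\Sigma\xi}{2\tau}\Big)\ge e^{-\omega(|\xi|)},\qquad\omega(s)=\inf_{\ell\ge0}\{T_\ell+bs^22^{-\ell}\}.$$

The function $\omega$ is finite and nondecreasing. Put $s_\ell=\sqrt{2^\ell(1+T_\ell)}$, so that $s_0=1$ and $s_\ell\uparrow\infty$. For $s\ge s_\ell$, we have $\omega(s)\le(1+b)s^22^{-\ell}$. Since (A.9) fails,

$$\int_1^\infty\frac{\omega(s)}{s^2}ds\le(1+b)\sum_{\ell\ge0}2^{-\ell}s_{\ell+1}<\infty.$$

By monotonicity, $\sum_j2^{-j}\omega(2^{j+1})<\infty$.

**Step 2** (A bump). Let $O$ be the ball in Definition 1, with center $\mu_0$. Put

$$J_j=2\lceil\omega(2^{j+1})+nj\rceil,\qquad a_j=e\sqrt n\,2^{-j}.$$

Let $V$ be a sum of independent vectors, $J_j$ of which are uniform on $[-a_j,a_j]^n$ for each $j\ge j_0$. Since $\sum_jJ_ja_j<\infty$, we can choose $j_0$ so large that $\mu_0+V$ is supported in $O$.

The characteristic function $\psi$ of $V$ is even, and it is nonnegative because each $J_j$ is even. If $j\ge j_0$ and $2^j\le|\xi|<2^{j+1}$, then some coordinate has $a_j|\xi_i|\ge e$. Hence

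$$\psi(\xi)\le e^{-J_j}\le e^{-nj}\phi(\xi).$$

This shell has volume $O(2^{nj})$, so $\psi/\phi$ is integrable.

**Step 3** (The dominating rule). Define the bounded function

$$H(x)=(2\pi)^{-n}\int\cos\big(\xi^\top(x-\mu_0)\big)\frac{\psi(\xi)}{\phi(\xi)}\,d\xi.$$

By Fubini's theorem and Fourier inversion, $\mathbb E_\mu H(\bar X_\tau)$ is the continuous density of $\mu_0+V$ evaluated at $\mu$. It is nonnegative, vanishes outside $O$, and equals $(2\pi)^{-n}\int\psi>0$ at $\mu_0$. If $d$ is bounded away from $0$ and $1$, then $d\pm\eta H(\bar X_\tau)$ are rules for small $\eta>0$. The one whose sign matches that of $U$ on $m^{-1}(O)$ dominates $d$. □
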